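# Network width sets the symbol cost of equality reasoning in lazy MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many symbols must a network see before it can tell whether two new symbols are the same? Tong and Pehlevan argue that a lazy multi-layer perceptron (MLP) of infinite width needs at most on the order of $d^2$ symbols of dimension $d$. We prove lower bounds, with matching constructions, for their two-layer ReLU model in the lazy limit at finite width $m$, on noiseless Gaussian symbols. We consider *label-consistent* training, in which every example enters the classifier with the sign of its label. This includes gradient descent on cross entropy with any batches, learning rates and stopping time. When $m$ is a fixed power of $d$, the best such training needs

$$L=\max\{1,\ d/m,\ \min\{m,\ d^2/m\}\}$$

symbols, up to factors $d^{o(1)}$. With polynomially fewer, expected accuracy is asymptotically at most $3/4$. As the network widens, the cost therefore falls, rises and falls again. For $m=d^\mu$ with $1<\mu<2$ and $mL/d^2\to\lambda\in(0,\infty)$, the optimal accuracy converges to $\max\{3/4,\Phi(c_*\sqrt\lambda)\}$, where $\Phi$ is the normal CDF and $c_*\approx0.456$ is explicit. Above width $d$, one ordinary full-batch gradient step attains the optimal exponent. Below it, our construction reweights the training examples.

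**Keywords:** equality reasoning; same-different; lazy training; finite width; lower bounds

## 1 Introduction

A learner that understands sameness can apply it to objects it has never met. The number of objects it needs during training is therefore a common measure of abstraction. Success after a few suggests that a concept has formed, while success only after very many suggests a reliance on the statistics of the stimuli.

Tong and Pehlevan (2025) connect this distinction to learning richness. In their account, a rich MLP behaves *conceptually*: it forms task-specific weights, learns from a few symbols, and is unaffected by the input dimension $d$. A lazy MLP behaves *perceptually*, and has none of these properties. Their theoretical result for the lazy case is an error bound $\mathcal O(\exp\{-L/d^2\})$ for an infinitely wide network and $L$ training symbols. An upper bound on error cannot show that many symbols are necessary. It also leaves open whether width matters.

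We determine how far this result can be improved for networks of polynomial width under label-consistent training. A quadratic law does hold for widths between $d$ and $d^2$, but it constrains the *product* of width and symbols. The cause is a finite-width effect. Readout updates multiply hidden activations that are almost entirely random on a new input, and the resulting noise competes with a signal of size $1/d$.

**Contributions.** All results concern the lazy limit of the two-layer ReLU model on the noiseless Gaussian task.

- We find the optimal exponent of the number of symbols for label-consistent training at every polynomial width. It is not monotone: width $\sqrt d$ needs about $\sqrt d$ symbols, while width $d$ needs about $d$.
- For widths $d^\mu$ with $1<\mu<2$, we compute the limiting optimal accuracy across the transition. Reaching 95 percent takes $mL\approx13\,d^2$.
- We show that these limits persist when the best of subexponentially many checkpoints is selected by its true test accuracy.
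- For $L\le d$, we bound the expected error after one full-batch gradient step by $C\exp\{-cL\min(1,m/d^2)\}$.

### 1.1 Related work

A. Geiger et al. (2023) showed empirically that MLPs learn equality from distributed symbol codes. Brugiapaglia et al. (2020) and Boix-Adserà et al. (2024) used symmetry to show that MLPs fail when the test symbols have codes orthogonal to the training symbols. We borrow the observation behind such arguments, that training cannot see the weights outside the span of the data. Gaussian test symbols overlap that span slightly, and our task is to determine when the overlap can be used.

Guan and Bradic (2026) prove guarantees on fresh symbols for logistic regression with kernels that are invariant to renaming tokens. Cheng and Lippl (2026) study relational generalization with kernels that depend only on which items two pairs share. The finite-width kernel studied here has neither symmetry.

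For isotropic regression, random features need about $d^2$ neurons to fit general quadratics, whereas tangent features need about $d$ (Ghorbani et al., 2021). The degree learned by random feature ridge regression is set by the smaller of the width and the sample size (Mei et al., 2022). These results do not decide our question. *Same* pairs lie on a subspace, and classifying them does not require an accurate fit to a quadratic. Initialization noise at finite width, and errors that are non-monotone in width, are known in other settings (M. Geiger et al., 2020; Adlam & Pennington, 2020). We know of no earlier matching bounds on the trade-off between width and symbols for equality.

## 2 Setup

We use the task and model of Tong and Pehlevan (2025). The training symbols $s_1,\dots,s_L\sim\mathcal N(0,I_d/d)$ are independent. For $j=(k,l)$, the training pair $x_j=(s_k;s_l)\in\mathbb R^{2d}$ has label $y_j=1$ if $k=l$ and $y_j=-1$ otherwise. All $L^2$ pairs are available.

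A test input $x=(z_1;z_2)$ is built from fresh symbols. We write $\chi=1$ if it is a *same* pair and $\chi=0$ if it is a *different* pair. A classifier $f$ has accuracy

$$\operatorname{acc}(f)=\tfrac12\,\mathbb P(f(x)>0\mid\chi=1)+\tfrac12\,\mathbb P(f(x)\le0\mid\chi=0).$$

The network is $\frac1{\gamma\sqrt d}\sum_{i=1}^m a_i\phi(w_i\cdot x)$ minus its initial value, where $\phi$ is the ReLU. All parameters start as independent $\mathcal N(0,1/m)$ variables. Both layers train with a learning rate proportional to $\gamma^2d$. By a *lazy MLP* we mean the limit $\gamma\to0$ at fixed width, in which the network is replaced by its linearization (Chizat et al., 2019).

Rescale the initial parameters so that $a_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,I_{2d})$. Write $\langle g\rangle=\frac1m\sum_i g_i$ for an average over neurons. Gradient training of the lazy MLP produces a function

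$$f_b(x)=\sum_j b_jK(x_j,x),\qquad K(x',x)=\big\langle\phi(w\cdot x')\phi(w\cdot x)+a^2\phi'(w\cdot x')\phi'(w\cdot x)\,x'\cdot x\big\rangle .$$

We split it into a readout term and a hidden-layer term, $f_b=G+H$, where

$$G(x)=\langle\theta\,\phi(w\cdot x)\rangle,\qquad \theta_i=\sum_jb_j\phi(w_i\cdot x_j),$$

$$H(x)=\langle\phi'(w\cdot x)\,\eta\cdot x\rangle,\qquad \eta_i=a_i^2\sum_jb_j\phi'(w_i\cdot x_j)\,x_j .$$

### 2.1 Label-consistent training

Let $\mathcal S$ be the span of the training symbols and let $V=\mathcal S\oplus\mathcal S\subseteq\mathbb R^{2d}$. Write $w_i=u_i+v_i$ with $u_i\in V$ and $v_i\perp V$. Let $\mathcal F$ be the information contained in the symbols, the $a_i$, the $u_i$, and any independent randomness. It determines the kernel on the training set.

A *training rule* is any choice of $b$ as a function of $\mathcal F$. The rule is *label-consistent* if $y_jb_j\ge0$ for all $j$.

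A gradient step on a loss that decreases with the margin adds a nonnegative multiple of $y_j$ to $b_j$. Label-consistent rules therefore include training on the cross entropy, hinge and exponential losses. They allow arbitrary batches, example weights, step sizes, heavy-ball momentum, shrinkage toward initialization, and stopping times. They also include the kernel max margin classifier, and the hand-chosen coefficients in Tong and Pehlevan's lazy analysis. We study

$$A(d,m,L)=\sup_{\text{label-consistent rules}}\mathbb E\operatorname{acc}(f_b).$$

A rule may ignore symbols, so $A$ is nondecreasing in $L$.

## 3 Same-different task analysis

We first state the number of symbols needed at each width (Section 3.1). We then explain the quadratic law and give its constant (Section 3.2). Finally we describe the matching constructions for wide and narrow networks (Sections 3.3 and 3.4). Proofs are in the Appendix.

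### 3.1 Symbols needed at each width

**Theorem 1.** *Fix $\mu,\ell>0$. Let $d\to\infty$ with $m=d^{\mu+o(1)}$ and $L=d^{\ell+o(1)}$, and define*

$$\ell_*(\mu)=\max\{0,\ 1-\mu,\ \min\{\mu,2-\mu\}\}.$$

1. *If $\ell<\ell_*(\mu)$, then $\limsup A(d,m,L)\le3/4$.*
2. *If $\ell>\ell_*(\mu)$, then $A(d,m,L)\to1$.*

In terms of powers of $d$, the theorem reads as follows.

| Width $m$ | Symbols needed | Effect of widening |
|---|---|---|
| up to $\sqrt d$ | $d/m$ | helps |
| $\sqrt d$ to $d$ | $m$ | hurts |
| $d$ to $d^2$ | $d^2/m$ | helps |
| beyond $d^2$ | no power of $d$ | none on the exponent |

The value $3/4$ is the baseline of a linear classifier. A small positive constant plus a linear function of $z_1-z_2$ accepts every *same* pair and rejects about half of the *different* pairs.

### 3.2 The quadratic law

**Theorem 2.** *Let $m=d^{\mu+o(1)}$ with $1<\mu<2$, and suppose $mL/d^2\to\lambda\in(0,\infty)$. Then*

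$$A(d,m,L)\to\max\Big\{\frac34,\ \Phi\big(c_*\sqrt\lambda\big)\Big\},\qquad c_*=\frac{3}{8\sqrt{(\pi-1)(\pi/3+1-\sqrt3)}}\approx0.456 .$$

To see where this comes from, normalize $\sum_j|b_j|=1$, and let $B$ be the total weight on *same* pairs. Label consistency forces $B$ to be bounded away from zero, since otherwise a large negative offset dominates the signal. Sameness of the test input raises the output by $3B/(4\pi d)$.

The network pays for this signal in its readouts. When $m\gg L$, we show that no choice of weights on the *different* pairs can make $\langle\theta^2\rangle$ asymptotically smaller than $B^2\Delta/L$, where

$$\Delta=\frac13-\frac{\sqrt3-1}{\pi}.$$

This constant is the variance of the non-additive part of $\phi(p+q)$, for independent standard normal $p,q$. The readouts then produce test noise of standard deviation at least $B\sqrt{(1-1/\pi)\Delta/(mL)}$. Half the ratio of signal to noise is $c_*\sqrt{mL}/d$.

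Tong and Pehlevan report the best test accuracy along each training run. This choice uses information outside $\mathcal F$, but it does not evade our bounds. The ceilings in Theorems 1 and 2 also hold for the expected best accuracy among $\exp\{o(d)\}$ label-consistent checkpoints (Proposition 3).

### 3.3 Wide networks

The centered network starts at zero. Its first full-batch step on the class-balanced cross entropy therefore gives a positive multiple of

$$b^0_{kk}=\frac1L,\qquad b^0_{kl}=-\frac1{L(L-1)}\quad(k\ne l).$$

The function $f_{b^0}$ is a difference of two kernel means, known as the witness function in two-sample testing (Gretton et al., 2012).

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $2\le L\le d$,*

$$1-\mathbb E\operatorname{acc}(f_{b^0})\le C\exp\{-cL\min(1,m/d^2)\}.$$

No threshold needs tuning. A *same* pair of Gaussian symbols has a slightly smaller expected norm than a *different* pair, which supplies a negative offset. The output is centered near $5/(8\pi d)$ on new *same* pairs and near $-1/(8\pi d)$ on new *different* pairs. Changing the class weights by a relative amount of order $1/d$ moves the threshold to the midpoint and attains $\Phi(c_*\sqrt\lambda)$ in Theorem 2.

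### 3.4 Narrow networks

The noise floor of Section 3.2 requires more neurons than symbols. When $L\gg m$, there are enough examples to cancel the readout noise.

We group the symbols into disjoint blocks of two. Each block gives two *same* and two *different* examples, and receives a weight between 1 and 2. With high probability, a linear program finds weights for which all $m$ readout updates equal one small negative number. The readouts then supply only a threshold, and the hidden layer supplies the signal. The hidden-layer noise is $o(1/d)$ once $mL\gg d$.

Conversely, when $mL\ll d$, the hidden preactivations carry almost no information about the part of the test input that lies in $V$. No training rule then beats the linear baseline asymptotically, even without label consistency.

## 4 Discussion

The symbol cost of a lazy MLP depends strongly on its width. Near $m=d$, every label-consistent rule needs about $d$ symbols, which gives a rigorous form of perceptual behavior. At $m\ge d^2$, one gradient step reaches error $\varepsilon$ from $\mathcal O(\log(1/\varepsilon))$ symbols, provided $d$ is at least that large. This network is efficient and insensitive to dimension although its representations do not change. Tong and Pehlevan allow that such mixed behavior may exist, but do not observe it. Its existence means that these two behavioral hallmarks alone do not establish rich learning.

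Our results have several limits. Theorem 1 identifies exponents, and only Theorem 2 identifies a constant. Theorem 3 concerns the first full-batch step, not training to convergence. We do not show that unweighted gradient descent attains the optimal exponent in narrow networks. Squared loss can violate label consistency, so of our lower bounds only Proposition 1 is guaranteed to apply to it. Coordinate-wise optimizers, and procedures that freeze layers or neurons, lie outside our model. We ran no simulations, and do not claim that the asymptotics fit the finite sizes in Tong and Pehlevan's figures.

## References

Adlam, B., & Pennington, J. (2020). The neural tangent kernel in high dimensions: Triple descent and a multi-scale theory of generalization. *ICML*.

Boix-Adserà, E., Saremi, O., Abbe, E., Bengio, S., Littwin, E., & Susskind, J. (2024). When can transformers reason with abstract symbols? *ICLR*.

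Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Brugiapaglia, S., Liu, M., & Tupper, P. (2020). Generalizing outside the training set: When can neural networks learn identity effects? arXiv:2005.04330.

Cheng, L., & Lippl, S. (2026). A mathematical theory of balancing relational generalization and memorization. arXiv:2605.22972.

Chizat, L., Oyallon, E., & Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.

Geiger, A., Carstensen, A., Frank, M. C., & Potts, C. (2023). Relational reasoning and generalization using nonsymbolic neural networks. *Psychological Review*.

Geiger, M., et al. (2020). Scaling description of generalization with number of parameters in deep learning. *Journal of Statistical Mechanics*.

Ghorbani, B., Mei, S., Misiakiewicz, T., & Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.

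Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., & Smola, A. (2012). A kernel two-sample test. *JMLR*.

Guan, W., & Bradic, J. (2026). When symbol names should not matter: A logistic theory of fresh-symbol classification. arXiv:2605.07120.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.

Ji, Z., & Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.

Mei, S., Misiakiewicz, T., & Montanari, A. (2022). Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*.

Shalev-Shwartz, S., & Ben-David, S. (2014). *Understanding machine learning*. Cambridge University Press.

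Tong, W. L., & Pehlevan, C. (2025). Learning richness modulates equality reasoning in neural networks. arXiv:2503.09781.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica*.

# Appendix

## A Preliminaries

### A.1 Conventions and standard tools

In asymptotic statements, $m=d^{\mu+o(1)}$ and $L=d^{\ell+o(1)}$ with $\mu,\ell>0$. "With high probability" means with probability tending to 1. We write $\tilde O(y)$ for a quantity bounded by $d^{o(1)}y$. We write $X=o_P(Y)$ if $\mathbb P(|X|>\kappa Y)\to0$ for every $\kappa>0$, where $Y$ may be random, and use $O_P$ similarly. Estimates on rules hold for every sequence of rules, so they pass to the supremum defining $A$.

Set $c_0=1/\sqrt{2\pi}$, $\chi_j=(1+y_j)/2$, $B=\sum_kb_{kk}$ and $S=\sum_jb_j$. Let $J$ swap the two halves of $\mathbb R^{2d}$, and write $w=(w^1;w^2)$.

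We use the following standard facts. See Boucheron et al. (2013) for the scalar concentration inequalities.

**(T1)** An $n\times k$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$.

**(T2)** If $X$ is Gaussian with covariance at most $\tau^2I$, then $\operatorname{Var}g(X)\le\tau^2\mathbb E\|\nabla g(X)\|^2$. If $g$ is 1-Lipschitz, then $g(X)-\mathbb Eg(X)$ is sub-Gaussian at scale $\tau$.

**(T3)** A mean of $n$ i.i.d. variables of subexponential norm at most $\tau$ deviates from its expectation by more than $t$ with probability at most $2\exp\{-cn\min(t^2/\tau^2,t/\tau)\}$. The same holds for an order-two U-statistic of at least $2n$ samples, because it is an average of such means (Hoeffding, 1963). If instead the summands have $L^p$ norms at most $C_p\tau$ for every $p$, Rosenthal's and Markov's inequalities give deviation $\tilde O(\tau/\sqrt n)$ with high probability, simultaneously for polynomially many means.

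**(T4)** For independent positive semidefinite $N\times N$ matrices $T_i$ (Tropp, 2016),

$$\mathbb E\Big\|\sum_iT_i\Big\|\le C\Big(\Big\|\sum_i\mathbb ET_i\Big\|+\log(2N)\,\mathbb E\max_i\|T_i\|\Big).$$

**(T5)** For centered jointly Gaussian $t,p,q$ with $\operatorname{Var}t=\tau^2$, integration by parts gives

$$\mathbb E\phi(t)=c_0\tau,\qquad\mathbb E[\phi'(t)p]=\frac{c_0\operatorname{Cov}(t,p)}\tau,\qquad\operatorname{Cov}(\phi(t),pq)=\frac{c_0\operatorname{Cov}(t,p)\operatorname{Cov}(t,q)}\tau .$$

### A.2 Decomposing a test input

Suppose $L<d$ and fix the class $\chi$. Write $x=x_V+x_\perp$ along $V$ and $V^\perp$, and put $r=\|x_\perp\|$. Given $\mathcal F$, the vector $x_V$ is centered Gaussian on $V$, independent of $r$, with covariance $(I+\chi J)/d\preceq2I/d$. Moreover,

$$w_i\cdot x=\delta_i+r\xi_i,\qquad\delta_i=u_i\cdot x_V,\qquad\xi_i=v_i\cdot x_\perp/r. \tag{A.1}$$

The $\xi_i$ are i.i.d. standard normal and independent of $(\mathcal F,x)$. Given $(\mathcal F,r)$, the preactivation $w_i\cdot x$ is thus centered Gaussian with variance $R^2+\varepsilon_i$, where

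$$R^2=r^2+\frac{2L}d,\qquad\varepsilon_i=\frac{\|u_i\|^2-2L+\chi\,u_i\cdot Ju_i}{d}. \tag{A.2}$$

If $\ell<1$, chi-squared concentration gives $\mathbb E(r-\sqrt2)^2=O(L/d)$. It also gives $r\in[1,2]$ and $R^2=2+\tilde O(d^{-1/2})$ with high probability.

### A.3 Averages over neurons

Let $U$ be the matrix with rows $u_i$.

**Lemma 1.** *Suppose $\ell<1$. With high probability, the following hold uniformly in all indices.*

*(a) The matrix of symbols has operator norm at most 3, and $s_k\cdot s_l=\mathbf 1_{k=l}+\tilde O(d^{-1/2})$. The quantities $a_i$ and $w_i\cdot x_j$ are $\tilde O(1)$. The quantities $\|u_i\|^2-2L$ and $u_i\cdot Ju_i$ are $\tilde O(\sqrt L)$. Also $\|U\|^2\le C(m+L)$.*

*(b) Both $\langle\phi(w\cdot x_j)\rangle$ and $\langle a^2\phi(w\cdot x_j)\rangle$ equal $\pi^{-1/2}+o(1)$, and $\langle a^2\phi'(w\cdot x_j)\,w\cdot Jx_j\rangle=\pi^{-1/2}\chi_j+o(1)$.*

*(c) If $\ell<\mu$, then $d\,\langle\phi(w\cdot x_j)\,\varepsilon\rangle=\pi^{-1/2}(1+\chi\chi_j)+o(1)$.*

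*(d) Every symmetric matrix $M$ on $V$ satisfies $\langle(u^\top Mu-\operatorname{tr}M)^2\rangle\le\tilde O(1+L^2/m)\|M\|_F^2$.*

*(e) Every $b$ with $\|b\|_1\le8$ satisfies $\langle\|\eta\|^2\rangle\le C$ and $\langle\|\eta\|^2\rangle\le3(\log d)\langle\theta^2\rangle+o(1)$.*

*Proof.* Part (a) follows from (T1), Gaussian and subexponential tail bounds, and a union bound. For the other parts, condition on symbols satisfying (a).

In (b) and (c), the stated values are the expectations given by (T5), up to $o(1)$. Here we use $\|x_j\|^2=2+o(1)$, $x_j\cdot Jx_j=2\chi_j+o(1)$ and $\operatorname{tr}(J|_V)=0$. By (T3), the deviations are $\tilde O(m^{-1/2})$ in (b) and $\tilde O(\sqrt{L/m})$ in (c).

For (d), regard $Y_i=u_iu_i^\top-I_V$ as a vector in the space of symmetric matrices. Its covariance is twice the identity, and $\mathbb E\max_i\|Y_i\|_F^2=\tilde O(L^2)$. Apply (T4) to $Y_i\otimes Y_i/m$, followed by Markov's inequality.

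For (e), let $p,q$ be standard normals with correlation $\rho$. Their Hermite expansions give $\mathbb E\phi(p)\phi(q)=\sum_n\alpha_n\rho^n$ and $\rho\,\mathbb E\phi'(p)\phi'(q)=\sum_nn\alpha_n\rho^n$, where $\alpha_n\ge0$ and $\sum_nn\alpha_n=1/2$. Let $\rho_{jj'}$ be the cosine between $x_j$ and $x_{j'}$, and put

$$t_n=\sum_{j,j'}b_jb_{j'}\|x_j\|\|x_{j'}\|\rho_{jj'}^n .$$

Entrywise powers of a Gram matrix are positive semidefinite, so $0\le t_n\le C$. Applying (T3) to each pair $(j,j')$ gives, uniformly in $b$,

$$\langle\theta^2\rangle=\sum_n\alpha_nt_n+\tilde O(m^{-1/2}),\qquad\langle\|\eta\|^2\rangle=3\sum_nn\alpha_nt_n+\tilde O(m^{-1/2}).$$

The second sum is bounded, and its terms with $n>\log d$ contribute $o(1)$. This proves both claims. ∎

The event of Lemma 1 is determined by $\mathcal F$. Whenever $\ell<1$, we work on this event.

## B Output expansion details

Throughout this appendix, $b$ is a training rule with $\|b\|_1\le8$. It need not be label-consistent.

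### B.1 Hidden-layer term

**Lemma 2.** *If $\ell<1$, then*

$$H(x)=\tfrac12\langle\eta\rangle\cdot x+\frac{S+\chi B}{2\pi d}+o_P\Big(\frac1d\Big)+O_P\Big(\langle\|\eta\|^2\rangle^{1/2}\Big[\frac1{\sqrt{md}}+\frac1d\Big]\Big).$$

*Proof.* Let $H_0=H-\frac12\langle\eta\rangle\cdot x$. We bound its fluctuations over $\xi$ and over $x_V$, and then compute its mean.

Given $(\mathcal F,x)$, the neurons are independent by (A.1). The conditional variance of $H_0$ is at most $\langle(\eta\cdot x)^2\rangle/m$, whose mean over $x$ is at most $2\langle\|\eta\|^2\rangle/(md)$. The conditional mean is

$$\bar H=\langle g\,\eta\cdot x_V\rangle,\qquad g_i=\Phi(\delta_i/r)-\tfrac12 .$$

Fix $r\in[1,2]$. The gradient of $\bar H$ in $x_V$ is

$$r^{-1}\langle\Phi'(\delta/r)(\eta\cdot x_V)\,u\rangle+\langle g\eta\rangle .$$

For any scalars $t_i$,

$$\|\langle tu\rangle\|^2\le\|U\|^2\langle t^2\rangle/m. \tag{B.1}$$

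Hence the first part of the gradient has expected squared norm at most $2\|U\|^2\langle\|\eta\|^2\rangle/(md)$. The second part is odd in $x_V$, so it has mean zero. Applying (T2) and (B.1) to each of its coordinates and summing gives the same bound. A further use of (T2) yields

$$\operatorname{Var}(\bar H\mid\mathcal F,r)\le\frac{C(m+L)}{md^2}\langle\|\eta\|^2\rangle\le C\Big(\frac1{d^2}+\frac1{md}\Big)\langle\|\eta\|^2\rangle .$$

Finally, (T5) and (A.2) give

$$\mathbb E[H_0\mid\mathcal F,r]=\frac{c_0}d\Big\langle\frac{\eta\cdot(I+\chi J)u}{\sqrt{R^2+\varepsilon}}\Big\rangle .$$

The numerators are $\tilde O(1)$, since $Jx_j$ is also a training pair. The denominators are $\sqrt2+\tilde O(d^{-1/2})$ with high probability. By Lemma 1(b), the numerators average to $\pi^{-1/2}(S+\chi B)+o(1)$. The mean is therefore $(S+\chi B)/(2\pi d)+o_P(1/d)$. ∎

### B.2 Readout term

Define

$$Z=\sqrt2\,\langle\theta(\phi(\xi)-c_0)\rangle,\qquad\sigma^2=\operatorname{Var}(Z\mid\mathcal F)=\Big(1-\frac1\pi\Big)\frac{\langle\theta^2\rangle}m .$$

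Given $\mathcal F$, the variable $Z$ is independent of $x$. For the rest of Appendix B we assume

$$\ell<\mu\qquad\text{and}\qquad mL=O(d^2). \tag{B.2}$$

These conditions imply $\ell<1$ and $\mu<2$.

**Lemma 3.** *Under (B.2),*

$$G(x)=\frac{\langle\theta\rangle}{\sqrt\pi}+\tfrac12\langle\theta u\rangle\cdot x+\frac{S+\chi B}{4\pi d}+Z+o_P\Big(|\langle\theta\rangle|+\sigma+\frac1d\Big).$$

*Proof.* Let $\bar G=\mathbb E[G\mid\mathcal F,x]$. Given $(\mathcal F,x)$, the difference $G-\bar G-Z$ is a mean of independent centered terms. Since $\phi$ is 1-Lipschitz, its variance is at most $\langle\theta^2(\delta^2+(r-\sqrt2)^2)\rangle/m$. The mean of this bound over $x$ is $O(\sigma^2L/d)$. Thus $G=\bar G+Z+o_P(\sigma)$.

For a standard normal $\xi$, write

$$\mathbb E\phi(t+\xi)=c_0+\frac t2+\frac{c_0t^2}2+\Xi(t).$$

Then $|\Xi'(t)|=|\Phi(t)-\frac12-c_0t|\le|t|^3$. With $Q=\langle\theta uu^\top\rangle$, we obtain

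$$\bar G=c_0r\langle\theta\rangle+\tfrac12\langle\theta u\rangle\cdot x+\frac{c_0}{2r}x_V^\top Qx_V+r\langle\theta\,\Xi(\delta/r)\rangle. \tag{B.3}$$

Fix $r\in[1,2]$. We show that the last two terms are close to their means over $x_V$.

Lemma 1(d) and Cauchy–Schwarz give $\|Q-\langle\theta\rangle I_V\|_F\le\tilde O(1+L/\sqrt m)\langle\theta^2\rangle^{1/2}$. The quadratic term in (B.3) therefore has standard deviation at most

$$\frac{C\|Q\|_F}d\le\frac{C\sqrt L}d|\langle\theta\rangle|+\tilde O\Big(\frac{\sqrt m+L}d\Big)\sigma=o(|\langle\theta\rangle|+\sigma).$$

The last term of (B.3) has gradient $\langle\theta\,\Xi'(\delta/r)u\rangle$. By (T2), (B.1) and $\|U\|^2\le Cm$, its variance is at most

$$\frac Cd\langle\theta^2\,\mathbb E\delta^6\rangle\le\frac Cd\Big(\frac Ld\Big)^3\langle\theta^2\rangle\le C\,\frac{mL}{d^2}\cdot\frac{L^2}{d^2}\,\sigma^2=o(\sigma^2).$$

The linear term has mean zero, so

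$$\bar G=\mathbb E[G\mid\mathcal F,r]+\tfrac12\langle\theta u\rangle\cdot x+o_P(|\langle\theta\rangle|+\sigma).$$

By (T5), together with $\theta_i=\tilde O(1)$ and $\varepsilon_i=\tilde O(\sqrt L/d)$,

$$\mathbb E[G\mid\mathcal F,r]=c_0\big\langle\theta\sqrt{R^2+\varepsilon}\big\rangle=c_0R\langle\theta\rangle+\frac{c_0}{2R}\langle\theta\varepsilon\rangle+\tilde O(L/d^2).$$

Now use $R=\sqrt2+o_P(1)$ and Lemma 1(c), which gives $d\langle\theta\varepsilon\rangle=\pi^{-1/2}(S+\chi B)+o(1)$. ∎

### B.3 Full output

By Lemma 1(e) and $\mu<2$, the last error in Lemma 2 is $O_P((md)^{-1/2})+o_P(\sigma+1/d)$. Also $(md)^{-1/2}=o((mL)^{-1/2})$ and $1/d=O((mL)^{-1/2})$. Adding Lemmas 2 and 3 therefore gives, under (B.2),

$$f_b(x)=\beta+\frac{3\chi B}{4\pi d}+\zeta\cdot x+Z+o_P\Big(|\beta|+\sigma+\frac1{\sqrt{mL}}\Big), \tag{B.4}$$

where the offset and the linear coefficient,

$$\beta=\frac{\langle\theta\rangle}{\sqrt\pi}+\frac{3S}{4\pi d},\qquad\zeta=\tfrac12\langle\theta u+\eta\rangle,$$

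are determined by $\mathcal F$ and do not depend on the test class.

## C Lower bound details

### C.1 The case $mL\ll d$

**Proposition 1.** *For $d\ge8$ and $L\le d/2$, every training rule satisfies $\mathbb E\operatorname{acc}(f_b)\le\frac34+C\sqrt{mL/d}$.*

*Proof.* Let $t_i=w_i\cdot x/r$. By homogeneity,

$$f_b(x)=r\langle\theta\phi(t)\rangle+\langle\phi'(t)\eta\rangle\cdot x_V .$$

Given $(\mathcal F,x)$, the vector $t$ has law $\mathcal N(\delta/r,I_m)$. This is within total variation distance $\|\delta\|/(2r)$ of $\mathcal N(0,I_m)$. We have $\mathbb E\|\delta\|^2=2mL/d$ and $\mathbb Er^{-2}\le2$. Replacing $t$ by an independent standard Gaussian vector therefore changes the expected accuracy by at most $C\sqrt{mL/d}$.

After this replacement, condition on $(\mathcal F,t)$. In both classes, $x_V$ is symmetric about zero. If $\langle\theta\phi(t)\rangle\le0$, a *same* pair is accepted with probability at most $1/2$. Otherwise, a *different* pair is rejected with probability at most $1/2$. In either case the accuracy is at most $3/4$. ∎

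### C.2 The noise floor

**Lemma 4.** *Under (B.2), with high probability, every $b$ with $\|b\|_1\le8$ satisfies*

$$\langle\theta^2\rangle^{1/2}\ge(B-o(1))\sqrt{\Delta/L}.$$

*Proof.* We construct a function of the weights that correlates with the activation of every *same* training pair, and almost not at all with that of any *different* training pair.

For independent standard normal $p,q$, let $h$ be the interaction term in the Hoeffding (1948) decomposition of $\phi(p+q)$:

$$h(p,q)=\phi(p+q)-\mathbb E[\phi(p+q)\mid p]-\mathbb E[\phi(p+q)\mid q]+\mathbb E\phi(p+q).$$

Let $q'$ be an independent copy of $q$. The arc-cosine formula gives $\mathbb E\phi(p+q)\phi(p+q')=\frac13+\frac{\sqrt3}{2\pi}$. Therefore

$$\mathbb E[h\,\phi(p+q)]=\mathbb Eh^2=1-2\Big(\frac13+\frac{\sqrt3}{2\pi}\Big)+\frac1\pi=\Delta .$$

Condition on the symbols. Put $\hat s_k=s_k/\|s_k\|$, $p_k=w^1\cdot\hat s_k$, $q_k=w^2\cdot\hat s_k$ and $\rho_{kl}=\hat s_k\cdot\hat s_l$. Define

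$$\psi(w)=\sum_{k=1}^Lh(p_k,q_k).$$

Every term in the Hermite expansion of $h$ has positive degree in both variables. Since $w^1$ and $w^2$ are independent, every square-integrable $g$ satisfies

$$|\mathbb E\,h(p_n,q_n)g(p_k,q_l)|\le|\rho_{nk}\rho_{nl}|\,\|h\|_2\|g\|_2 .$$

Summing over $n$ and using Lemma 1(a), we get

$$\mathbb E[\psi\,\phi(w\cdot x_j)]=\Delta\chi_j+\tilde O(d^{-1/2}+L/d),\qquad\mathbb E\psi^2=L\Delta+\tilde O(L^2/d).$$

Both partial derivatives of $h$ lie in $[-1,1]$, and the symbol matrix has bounded norm. Hence $\psi$ is $C\sqrt L$-Lipschitz. It has mean zero, so (T2) bounds its $L^p$ norms by $C_p\sqrt L$. By (T3) and $\ell<\mu$, uniformly in $j$,

$$\langle\psi\,\phi(w\cdot x_j)\rangle=\Delta\chi_j+o(1),\qquad\langle\psi^2\rangle=(1+o(1))L\Delta .$$

Thus $\langle\psi\theta\rangle=\Delta B+o(1)$ for all $b$ with $\|b\|_1\le8$. Cauchy–Schwarz completes the proof. ∎

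### C.3 The accuracy ceiling

**Proposition 2.** *Suppose $\ell<\mu$ and $mL/d^2\to\lambda\in[0,\infty)$. Then*

$$\limsup A(d,m,L)\le\max\{3/4,\Phi(c_*\sqrt\lambda)\}.$$

*Proof.* Take any label-consistent rule. The choice $b=0$ has accuracy $1/2$. Otherwise rescale so that $\|b\|_1=1$. Label consistency then gives $S=2B-1$. We bound the expected accuracy given $\mathcal F$ in two cases.

**Case 1: $B<1/4$.** Lemma 1(b) gives $\beta=S/\pi+o(1)\le-1/(2\pi)+o(1)$. Also $\sigma=\tilde O(m^{-1/2})$. By (B.4), $f_b(x)=\beta+\zeta\cdot x+o_P(1)$. Since $\zeta\cdot x$ is symmetric, a *same* pair is accepted with probability at most $1/2+o_P(1)$. The accuracy is at most $3/4+o_P(1)$.

**Case 2: $B\ge1/4$.** Put $g=3B/(4\pi d)$. Lemma 4 gives

$$\sigma\ge(1-o(1))B\sqrt{\frac{(1-1/\pi)\Delta}{mL}},\qquad\frac g{2\sigma}\le c_*\sqrt\lambda+o(1). \tag{C.1}$$

Here we used $c_*=3/\big(8\pi\sqrt{(1-1/\pi)\Delta}\big)$.

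By the Berry–Esseen theorem, the conditional CDF of $Z/\sigma$ differs uniformly from $\Phi$ by at most

$$\frac{C\max_i|\theta_i|}{\sqrt{m\langle\theta^2\rangle}}=\tilde O(\sqrt{L/m})=o(1).$$

Given $\mathcal F$, the term $\zeta\cdot x$ is centered Gaussian and independent of $Z$. The CDF of $\zeta\cdot x+Z$ is therefore uniformly close to that of $\mathcal N(0,\tau_\chi^2)$, for some $\tau_\chi\ge\sigma$.

By (C.1), the remainder in (B.4) is $o_P(|\beta+\chi g|+\tau_\chi)$. Since $\sup_t|\Phi(t\pm\kappa(|t|+1))-\Phi(t)|\to0$ as $\kappa\to0$, this remainder does not affect the limiting probabilities. The conditional accuracy is

$$\frac12\Phi\Big(\frac{\beta+g}{\tau_1}\Big)+\frac12\Phi\Big(\frac{-\beta}{\tau_0}\Big)+o_P(1). \tag{C.2}$$

If $\beta\notin[-g,0]$, one argument is negative, and (C.2) is at most $3/4+o_P(1)$. Otherwise both arguments are nonnegative, so replacing each $\tau_\chi$ by $\sigma$ can only increase them. Concavity of $\Phi$ on $[0,\infty)$ then bounds (C.2) by $\Phi(g/(2\sigma))+o_P(1)$.

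Apply (C.1) and take expectations over $\mathcal F$. ∎

### C.4 Selecting the best checkpoint

**Proposition 3.** *Let $L<d$. For any label-consistent rules $b^{(1)},\dots,b^{(N)}$,*

$$\mathbb E\max_{t\le N}\operatorname{acc}(f_{b^{(t)}})\le A(d,m,L)+\sqrt{\frac{\log N}{2(d-L)}}.$$

*Proof.* Condition on $\mathcal F$, and fix one rule and one test class. Let $n=d-L$. Draw two independent, uniformly random orthonormal bases of $\mathcal S^\perp$.

Construct $n$ test inputs as follows. The components in $\mathcal S$, and the lengths of the components in $\mathcal S^\perp$, are drawn from their test distribution independently across inputs. The $k$th input takes its directions in $\mathcal S^\perp$ from the $k$th basis vectors. A *same* input uses the first basis in both halves, and a *different* input uses one basis per half.

Each input has the correct marginal law. The true accuracy on this class is therefore the mean of the empirical accuracy given the full network.

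The components of these inputs in $V^\perp$ are mutually orthogonal, so their vectors $\xi$ in (A.1) are independent. Given $\mathcal F$ alone, the $n$ indicators of correct classification are thus i.i.d. Apply Hoeffding's lemma and Jensen's inequality, and average the two classes by convexity. For every real $\kappa$, this gives

$$\mathbb E\big[\exp\{\kappa(\operatorname{acc}-\mathbb E[\operatorname{acc}\mid\mathcal F])\}\mid\mathcal F\big]\le\exp\{\kappa^2/(8n)\}.$$

The expected maximum of $N$ such deviations is at most $\sqrt{\log N/(2n)}$. Finally, choosing the checkpoint that maximizes $\mathbb E[\operatorname{acc}\mid\mathcal F]$ is itself a label-consistent rule. ∎

## D Wide network details

We will use one elementary estimate. Suppose the symbol matrix has norm at most 3, and the absolute row and column sums of $b$ are $O(1/L)$. Then for any scalars $t_j$,

$$\Big\|\sum_jb_jt_jx_j\Big\|\le\frac{C\max_j|t_j|}{\sqrt L}. \tag{D.1}$$

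Indeed, each half of this vector is a combination of the $L$ symbols with coefficients $O(\max_j|t_j|/L)$.

### D.1 Proof of Theorem 3

By increasing $C$, we may assume $d$ is large. Fix a small absolute constant $\kappa>0$. Except with probability $Ce^{-cd}$, the quantities $\|z_1\|^2-1$, $\|z_2\|^2-1$ and $z_1\cdot z_2-\chi$ are all at most $\kappa$ in absolute value. Fix such a test input.

For any function $g$ of a pair, $\sum_jb_j^0g(x_j)$ is the U-statistic of the symbols with kernel

$$D_g(s,s')=\tfrac12[g(s;s)+g(s';s')-g(s;s')-g(s';s)].$$

This kernel vanishes when $g$ is linear.

**Infinite-width mean.** Let $g(x')=\mathbb E_{a,w}K(x',x)$, and let $\rho$ be the cosine between $x'$ and $x$. The arc-cosine formula gives

$$\frac{g(x')}{\|x'\|\|x\|}=\rho\Big(1-\frac{\arccos\rho}\pi\Big)+\frac{\sqrt{1-\rho^2}}{2\pi}=\frac1{2\pi}+\frac\rho2+\frac{3\rho^2}{4\pi}+O(\rho^4), \tag{D.2}$$

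uniformly on $[-1,1]$.

The mean of a chi distribution gives $\mathbb E\|(s;s)\|-\mathbb E\|(s;s')\|=-\sqrt2/(8d)+O(d^{-2})$. The length and direction of an isotropic Gaussian are independent. Hence the mean of $(x'\cdot x)^2/\|x'\|$ for $x'=(s;s)$ exceeds its mean for $x'=(s;s')$ by $\sqrt2\,z_1\cdot z_2/d+O(d^{-2})$. The quartic term contributes $O(d^{-2})$. Therefore

$$\mathbb ED_g=-\frac{\sqrt2\,\|x\|}{16\pi d}+\frac{3\sqrt2\,z_1\cdot z_2}{4\pi d\,\|x\|}+O(d^{-2})=\frac{6\chi-1+O(\kappa)}{8\pi d}. \tag{D.3}$$

**Fluctuation over symbols.** We claim that

$$|D_g|\le C\sum_{t\in\{s,s'\}}\big[(\|t\|-1)^2+(t\cdot z_1)^2+(t\cdot z_2)^2\big]. \tag{D.4}$$

The constant term of (D.2) contributes a bounded multiple of

$$D_{\|\cdot\|}=\frac{\|s\|+\|s'\|}{\sqrt2}-\sqrt{\|s\|^2+\|s'\|^2}.$$

This is $O((\|s\|-\|s'\|)^2)$ when either norm is at least $1/2$. The linear term cancels. Each remaining term is $O(\|x'\|\rho^2)$, which is $O((x'\cdot x)^2)$ when $\|x'\|\ge1/2$. In each excluded case, the term is bounded by a constant and some symbol has norm below $1/2$. The right side of (D.4) covers it too.

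Thus $D_g$ has subexponential norm $O(1/d)$. By (T3), except with probability $Ce^{-cL}$, the sum $\sum_jb^0_jg(x_j)$ lies within $\kappa/d$ of (D.3). The same argument for $D_{\|\cdot\|}$ gives $|\sum_jb_j^0\|x_j\||\le C/d$. Since $L\le d$, (T1) lets us assume also that the symbol matrix has norm at most 3.

**Fluctuation over neurons.** Fix such symbols. By (D.1), the function $\theta(w)=\sum_jb_j^0\phi(w\cdot x_j)$ is $C/\sqrt L$-Lipschitz. Its mean is $c_0\sum_jb_j^0\|x_j\|=O(1/d)$. It is therefore sub-Gaussian at scale $C/\sqrt L$. Also $|\eta_i\cdot x|\le Ca_i^2/\sqrt L$ by (D.1).

So $f_{b^0}(x)$ is a mean of $m$ i.i.d. variables with subexponential norm $O(1/\sqrt L)$ and expectation $\sum_jb_j^0g(x_j)$. By (T3), it deviates by more than $\kappa/d$ with probability at most $2e^{-cmL/d^2}$.

Outside these exceptional events, $8\pi d\,f_{b^0}(x)=6\chi-1+O(\kappa)$. This has the correct sign when $\kappa$ is small. ∎

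### D.2 Proof of Theorem 2

Here $\ell=2-\mu<1<\mu$, so Proposition 2 gives the upper bound on $A$. We attain each of the two values in the maximum.

**Attaining $\Phi(c_*\sqrt\lambda)$.** Let $b^1$ be uniform on the *different* pairs, with total mass 1. Superscripts on $\theta$ and $\zeta$ indicate which coefficients are used. Set $b=b^0-(\nu/d)b^1$, choosing $\nu$ so that

$$\langle\theta\rangle=-\frac3{8\sqrt\pi\,d}.$$

Use $\nu=0$ if there is no solution with $|\nu|\le d$. This is a label-consistent rule with $B=1$.

By Section D.1, with high probability over the symbols, $\theta^0(w)$ has mean $O(1/d)$ and variance $O(1/L)$. Since $mL$ is of order $d^2$, we get $\langle\theta^0\rangle=O_P(1/d)$. Also $\langle\theta^1\rangle=\pi^{-1/2}+o_P(1)$. Hence the solution exists with high probability, $\nu=O_P(1)$, and

$$\beta=-\frac3{8\pi d}+o_P(1/d).$$

Next we bound the linear term. Given the symbols, the summands of $\zeta^0$ have mean zero, because $\sum_jb_j^0x_j=0$. Their expected squared norms are bounded, because $\mathbb E(\theta^0)^4=O(L^{-2})$ and $\mathbb E\|u\|^4=O(L^2)$. So $\|\zeta^0\|=O_P(m^{-1/2})$. Lemma 1(a) gives $\|\zeta^1\|=\tilde O(\sqrt L)$. As $\ell<1<\mu$, it follows that $\|\zeta\|=o_P(d^{-1/2})$ and $\zeta\cdot x=o_P(1/d)$.

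It remains to show that $b^0$ meets the noise floor. Condition now on one weight vector $w$, and average over the symbols. The pairs $(w^1\cdot s_k,w^2\cdot s_k)$ are i.i.d. Gaussian, with a covariance $\Gamma$ that tends to $I_2$ in every moment over $w$. The variable $\theta^0(w)$ is their U-statistic with kernel

$$D=\tfrac12[\phi(p+q)+\phi(p'+q')-\phi(p+q')-\phi(p'+q)].$$

By (T5), its mean is at most $2c_0|\Gamma_{12}|/\sqrt{\Gamma_{11}}$ in absolute value. This bound has second moment $O(1/d)=o(1/L)$ over $w$. By the variance formula for U-statistics (Hoeffding, 1948), its variance is

$$\frac4L\operatorname{Var}\big(\mathbb E[D\mid p,q]\big)+O(L^{-2}\operatorname{tr}\Gamma).$$

The quantity $4\operatorname{Var}(\mathbb E[D\mid p,q])$ is continuous in $\Gamma$ and bounded by $C\operatorname{tr}\Gamma$. At $\Gamma=I_2$ it equals $\mathbb Eh^2=\Delta$. Thus the nonnegative variable $L\langle(\theta^0)^2\rangle$ has expectation tending to $\Delta$. By Lemma 4, it is also at least $\Delta-o(1)$ with high probability. It therefore converges to $\Delta$ in probability.

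The correction $(\nu/d)\theta^1_i$ is uniformly $o_P(L^{-1/2})$. Hence

$$\sigma^2=(1+o_P(1))\frac{(1-1/\pi)\Delta}{mL},\qquad\tau_\chi=(1+o_P(1))\sigma .$$

Substituting into (C.2), which is unchanged by rescaling $b$, gives accuracy tending to $\Phi(c_*\sqrt\lambda)$.

**Attaining $3/4$.** Let $\kappa=d^{-(\mu+1)/4}$, so that $m^{-1/2}+1/d\ll\kappa\ll d^{-1/2}$. Take $b_{11}=\frac12+\kappa$, $b_{22}=\frac12$, $b_{12}=-1$, and all other coefficients zero. Each of the three kernel values differs from its infinite-width mean by $O_P(m^{-1/2})$. By (D.2) and the bound on $D_{\|\cdot\|}$,

$$f_b(x)=\frac\kappa\pi+\frac14(s_2-s_1)\cdot(z_1-z_2)+o_P(\kappa).$$

On *same* pairs this is positive with high probability. On *different* pairs the symmetric linear term dominates. The accuracy tends to $3/4$. ∎

## E Narrow network details

### E.1 Canceling the readout noise

Let $n=\lfloor L/2\rfloor$, and form $n$ disjoint blocks of two symbols. For the $k$th block $(s,s')$, give coefficient $\omega_k/n$ to $(s;s)$ and $(s';s')$. Give coefficient $-\omega_k/n$ to $(s;s')$ and $(s';s)$. All other coefficients are zero.

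Then $\theta=\frac1n\sum_k\omega_k\Theta^{(k)}$, where a block contributes the vector $\Theta\in\mathbb R^m$ with entries

$$\Theta_i=\phi(p_i+q_i)+\phi(p_i'+q_i')-\phi(p_i+q_i')-\phi(p_i'+q_i).$$

Here $p_i=w_i^1\cdot s$ and $q_i=w_i^2\cdot s$, and the primed variables use $s'$.

The next lemma is a quantitative relative of Wendel's (1962) theorem that sufficiently many symmetric random vectors surround the origin.

**Lemma 5.** *Suppose $\mu<\ell<1$. With high probability, the set*

$$\Big\{\frac1n\sum_k\omega_k\Theta^{(k)}:\ \omega\in[1,2]^n\Big\}$$

*contains a Euclidean ball of absolute constant radius about the origin.*

*Proof.* Condition on the full hidden weights. The vectors $\Theta^{(k)}$ are then i.i.d. With high probability over the weights, the covariance of $(p,q)\in\mathbb R^{2m}$ has operator norm at most 2, and differs entrywise from the identity by $\tilde O(d^{-1/2})$. All estimates below are uniform over unit vectors $e\in\mathbb R^m$.

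By (T5), $\mathbb E\Theta_i=\tilde O(d^{-1/2})$. Hence $\mathbb E[e\cdot\Theta]=\tilde O(\sqrt{m/d})=o(1)$.

Again by (T5), $\operatorname{Cov}(\Theta_i,p_{i'}q_{i'})$ equals $1/(2\sqrt\pi)+o(1)$ for $i=i'$, and is $\tilde O(1/d)$ otherwise. By Wick's formula, $\operatorname{Cov}(p_iq_i,p_{i'}q_{i'})$ equals $1+o(1)$ for $i=i'$, and is $\tilde O(1/d)$ otherwise. Since $\mu<1$, the off-diagonal parts of both matrices have operator norm $o(1)$. Cauchy–Schwarz against $\sum_ie_ip_iq_i$ gives

$$\operatorname{Var}(e\cdot\Theta)\ge\frac1{4\pi}-o(1).$$

The function $e\cdot\Theta$ is 2-Lipschitz in $(p,q,p',q')$, so its fourth moment is bounded by (T2). Hölder's inequality, in the form $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, now gives $\mathbb E|e\cdot\Theta|\ge c$.

The support function of the convex set in the lemma is

$$\frac1n\sum_k\Big[\frac32\,e\cdot\Theta^{(k)}+\frac12\,|e\cdot\Theta^{(k)}|\Big].$$

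Its expectation is at least $c/2-o(1)$. The map $t\mapsto\frac32t+\frac12|t|$ is 2-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality therefore bound the expected largest deviation over $e$ by

$$C\sqrt{\mathbb E\|\Theta\|^2/n}=O(\sqrt{m/n})=o(1).$$

With high probability, the support function is at least $c/4$ in every direction. The set then contains the ball of radius $c/4$. ∎

**Proposition 4.** *If $\max\{\mu,1-\mu\}<\ell<1$, then $A(d,m,L)\to1$.*

*Proof.* The vector with all $m$ entries equal to $-1/(2\sqrt\pi\,d)$ has norm $o(1)$. By Lemma 5, with high probability some $\omega\in[1,2]^n$ makes $\theta$ equal to this vector. Choose the feasible $\omega$ of least norm, and output $b=0$ if there is none. The choice depends only on training preactivations, so it is a label-consistent rule.

On the feasible event, $\|b\|_1\le8$, $S=0$ and $2\le B\le4$. The readout term is

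$$G(x)=-\frac{\langle\phi(w\cdot x)\rangle}{2\sqrt\pi\,d}=-\frac{1+o_P(1)}{2\pi d}.$$

By (D.1), $\langle\|\eta\|^2\rangle=O_P(1/L)$. The signed inputs of each block sum to zero, so

$$\langle\eta\rangle=\sum_jb_j\big(\langle a^2\phi'(w\cdot x_j)\rangle-\tfrac12\big)x_j .$$

By (T3) and (D.1), this vector has norm $\tilde O((mL)^{-1/2})$. Since $\mu+\ell>1$, the linear term and both errors in Lemma 2 are $o_P(1/d)$. Therefore

$$f_b(x)=\frac{\chi B-1+o_P(1)}{2\pi d},$$

which has the correct sign with high probability. ∎

### E.2 More than $d$ symbols

The boundary width $\mu=1$ is covered by a standard comparison argument for linearized networks, of the kind used by Ji and Telgarsky (2020).

**Proposition 5.** *For $L\ge2$, we have $1-A(d,m,L)\le C\big(m^{-1/2}+d^{-1/2}+\sqrt{d/L}\big)$.*

*Proof.* From each of the $n=\lfloor L/2\rfloor$ blocks, take $(s;s)$ or $(s;s')$ with equal probability. This gives $n$ independent examples from the test distribution. Run one pass of stochastic subgradient descent on the hinge loss, from zero and with step size $\alpha$, and average the iterates. This rule is label-consistent.

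The kernel has feature map $m^{-1/2}\big(\phi(w_i\cdot x),\,a_i\phi'(w_i\cdot x)x\big)_i$, whose expected squared norm is 2. Compare with the parameter

$$\vartheta=m^{-1/2}\big(0,\,\sqrt\pi\,a_i(2J-I)w_i\big)_i,\qquad\mathbb E\|\vartheta\|^2=10\pi d .$$

Given $x$, its output has variance $O(\|x\|^2/m)$. By (T5), its mean is $(2x\cdot Jx-\|x\|^2)/(\sqrt2\|x\|)$, which differs from the label $2\chi-1$ by $O(d^{-1/2})$ in expectation. The expected hinge loss of $\vartheta$ is thus $O(m^{-1/2}+d^{-1/2})$.

The regret bound for subgradient descent (Shalev-Shwartz & Ben-David, 2014, Lemma 14.1) bounds the expected excess hinge loss of the averaged iterate by $\mathbb E\|\vartheta\|^2/(2\alpha n)+\alpha$. Take $\alpha=\sqrt{d/n}$. The hinge loss dominates the classification error. ∎

## F Proof of Theorem 1

**Too few symbols.** Suppose $0<\ell<\ell_*(\mu)$. Either $\mu+\ell<1$, and Proposition 1 applies, or $\ell<\mu$ and $\mu+\ell<2$, and Proposition 2 applies with $\lambda=0$. Both give $\limsup A\le3/4$.

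**Enough symbols.** Suppose $\ell>\ell_*(\mu)$.

- If $\mu<1$, discard symbols if necessary so that $\max\{\mu,1-\mu\}<\ell<1$, and apply Proposition 4.
- If $\mu=1$, then $\ell>1$, and Proposition 5 applies.
- If $\mu>1$, apply Theorem 3 to $L'=\min(L,d)$ symbols. Here $L'\min(1,m/d^2)\to\infty$.

In each case $A(d,m,L)\to1$. ∎
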